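\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\bP}{\overline P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

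\title{A Sharp Central Limit Theorem for Non-reversible Langevin Monte Carlo
with Heavy-Tailed Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni, Wang, Wang and Zhu proved a central limit theorem (CLT) for the average of a smooth
observable over $\eta^{-2}$ steps of stochastic gradient generalized non-reversible Langevin
Monte Carlo, as the stepsize $\eta$ tends to zero. They require more than four moments of the
gradient noise. We show that the true threshold is $3/2$. For a fixed oracle, a moment of order
$3/2$ gives the same limit for every bounded measurable observable. For additive noise
$\varepsilon$ with some moment above the first, this CLT holds if and only if
$t^{3/2}\PP(|\varepsilon|>t)\to0$, and at the threshold the limit is a Gaussian law with an
explicit shift. These results rest on a Berry--Esseen bound without logarithmic factors, valid
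for all horizons, which we complement with matching lower bounds and Cram\'er-type moderate
deviations. The noise may have infinite variance, depend on the state and the iteration, and
grow as $\eta\to0$. The Hamiltonian needs only a Lipschitz and dissipative gradient, and the
anti-symmetric perturbation is arbitrary.
\end{abstract}

\section{Introduction}

A basic task in Bayesian computation is to estimate an expectation $\mu(h)$ under a Gibbs
distribution $\mu\propto e^{-H}$ on $\R^n$. \emph{Langevin algorithms} do so by averaging $h$
along a discretized diffusion that preserves $\mu$. A large family of such diffusions is given
by the \emph{generalized non-reversible Langevin dynamics} \cite{MCF15}
\begin{equation}\label{eq:sde}
dx_t=-(\cD+\cQ)\nabla H(x_t)\,dt+\sqrt{2\cD}\,dB_t ,
\end{equation}
with $\cD$ symmetric positive definite and $\cQ$ anti-symmetric. Adding $\cQ$ never increases
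the asymptotic variance of time averages \cite{DLP16,RS16}. For large data sets one replaces
$\nabla H$ by an unbiased estimate \cite{WT11}. The resulting Euler scheme is called
\emph{stochastic gradient generalized non-reversible Langevin Monte Carlo} (SG-GNLMC).

Ni, Wang, Wang and Zhu \cite[Theorem~3.2]{NWWZ26} showed that the average over
$N=\lfloor\eta^{-2}\rfloor$ steps of SG-GNLMC obeys a CLT as the stepsize $\eta\to0$, with the
asymptotic variance $V(h)$ of \eqref{eq:sde}. They assume that $h\in C_b^2$, that $H\in C^4$ has
bounded second and third derivatives, and that the full drift is one-sided dissipative, which
restricts $\cQ$. Their gradient noise has a moment of order $p>4$, bounded uniformly in $\eta$.
Noise that grows as $\eta\to0$ is explicitly left out \cite[Remark~2.5]{NWWZ26}.

Their proof adapts the exact-gradient CLT of Lu, Tan and Xu \cite{LTX22}; see \cite{Jin25} for
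the backward Euler method. In the setting of \cite{LTX22}, Fan, Hu and Xu \cite{FHX24} obtained
Cram\'er-type moderate deviations and a Berry--Esseen bound of order
$(\eta|\log\eta|)^{1/2}$. Dai, Fan and Lu \cite{DFL24} gave results of the same kind for the
overdamped scheme with sub-Gaussian stochastic gradients, Lipschitz $h$ and $N=o(\eta^{-2})$.
Both papers normalize by a random proxy for the variance. CLTs for decreasing stepsizes appear
in \cite{LP02,TTV16}, and for a fixed stepsize in \cite{LR22}. Bias and mean square error are
studied in \cite{MST10,VZT16} for smooth observables, and in \cite{DM19} for bounded
observables with exact gradients and strong convexity. Paulin and Whalley \cite{PW26} bound the
Wasserstein bias under two or four noise moments. For infinite variance, Mo and Wang
\cite{MW25} proved a Gaussian CLT for bounded observables of stable-driven equations in
continuous time, while averaged stochastic gradient descent has stable limits; see
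\cite{BGY26}.

We ask exactly how much gradient noise the small-stepsize CLT tolerates. To our knowledge,
earlier work gives neither this CLT for infinite-variance noise nor a necessary condition on
the noise. Write $T=N\eta$. Our contributions are the following.
\begin{enumerate}[label=(C\arabic*)]
\item For bounded measurable $h$, the normalized error is within Kolmogorov distance
\[
C\bigl(T^{-1/2}+\sqrt T(\eta+\kappa)\bigr)
\]
of the standard Gaussian law, and it satisfies Cram\'er-type moderate deviations
(Theorem~\ref{thm:main}). Here $\kappa$ is an explicit functional of the noise, of order at most
$\eta^{p-1}$ under a $p$-th moment, $1<p\le2$. Thus two moments give the CLT of \cite{NWWZ26}
with rate $\sqrt\eta$ and extend it to all $\eta^{-1}\ll N\ll\eta^{-3}$. At
$N=\lfloor\eta^{-2}\rfloor$, a fixed oracle needs only $p=3/2$ (Corollary~\ref{cor:clt}).
\item For additive noise we give a necessary and sufficient condition for the CLT and a
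matching lower bound on the rate (Theorem~\ref{thm:sharp}). We identify the exact tail
threshold and the limit law at that threshold (Corollary~\ref{cor:tail}). These converse
results hold for every admissible $H$, $\cD$ and $\cQ$.
\item We require only that $\nabla H$ be Lipschitz and dissipative. The dissipativity
restrictions on the parameters of the examples in \cite{NWWZ26} therefore disappear
(Section~\ref{sec:examples}).
\end{enumerate}

Like \cite{MST10,LTX22,NWWZ26}, we use the Poisson equation, but only to compute a mean and a
variance. Its solution need not be twice continuously differentiable here, so we replace Taylor
expansion by a corrector adapted to the discrete chain (Lemma~\ref{lem:corrector}). The Gaussian
approximation comes from cumulant bounds, which we obtain by a sequential form of Nagaev's
perturbation method \cite{Nag57,KM03,HK18}.

\paragraph{Notations.}
We write $|\cdot|$ for Euclidean and operator norms, $w(z)=(1+|z|^2)^{1/2}$ and
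$\ell(z)=\log(2+|z|)$. The standard normal distribution function is $\Phi$, and
$\dK(Z)=\sup_x|\PP(Z\le x)-\Phi(x)|$. Constants $c,C>0$ may change from line to line. Unless
stated otherwise, they depend only on $H,\cD,\cQ$ and the numbers $p,a,A$ of
Assumption~\ref{ass:noise}. The stepsize is always at most a small constant $\eta_0$ of the
same kind.

\section{Model and Assumptions}

Put $g=-(\cD+\cQ)\nabla H$ and $\sigma=(2\cD)^{1/2}$. The generator of \eqref{eq:sde} is
$\cA f=\ip{g}{\nabla f}+\operatorname{Tr}(\cD\nabla^2f)$, and its semigroup is denoted by
$\mathcal P_t$. The SG-GNLMC chain and its estimator are
\begin{equation}\label{eq:chain}
z_{k+1}=z_k+\eta g(z_k)+\sqrt\eta\,\sigma\xi_{k+1}+\eta\varepsilon_{k+1},
\qquad
\widehat\mu(h)=\frac1N\sum_{k=0}^{N-1}h(z_k),
\end{equation}
where $\varepsilon_{k+1}$ is the error of the gradient oracle multiplied by $-(\cD+\cQ)$. We
always take $T=N\eta\ge1$.

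\begin{assumption}\label{ass:H}
$H\in C^1(\R^n)$, $\nabla H$ is Lipschitz, and $\ip{\nabla H(z)}{z}\ge m|z|^2-b$ for some
$m>0$ and $b\ge0$.
\end{assumption}

We add a constant to $H$ so that $H\ge1$. If $\rho$ denotes the density of $\mu$, then
\begin{equation}\label{eq:basic}
cw^2\le H\le Cw^2,\qquad
\ip{\nabla H}{g}=-\ip{\nabla H}{\cD\nabla H}\le C-cH,\qquad
\rho+|\nabla\rho|+|\nabla^2\rho|\le Ce^{-cw^2},
\end{equation}
where second derivatives are understood almost everywhere.

\begin{assumption}[Gradient noise]\label{ass:noise}
Given the past up to step $k$, the vectors $\xi_{k+1}$ and $\varepsilon_{k+1}$ are independent,
$\xi_{k+1}$ is standard Gaussian, and $\varepsilon_{k+1}$ has law $K^\eta_k(z_k,\cdot)$ for a
Markov kernel $K_k^\eta$. Write $\E_{k,z}$ for expectation under $K_k^\eta(z,\cdot)$. There are
$p\in(1,2]$, $a\in(0,1]$ and $A<\infty$ such that, for all $\eta,k,z$,
\[
\E|z_0|^p\le A,\qquad \E_{k,z}\varepsilon=0,\qquad
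\E_{k,z}|\varepsilon|^p\le A\,\eta^{1+a-p}\,w(z)^p .
\]
\end{assumption}

\begin{remark}
The choice $a=p-1$ describes noise of fixed size, and $a<p-1$ lets it grow as $\eta\to0$. The
hypotheses of \cite[Theorem~3.2]{NWWZ26} imply both assumptions with $p=2$ and $a=1$.
\end{remark}

We measure the noise by
\begin{equation}\label{eq:omega}
\omega(z)=\frac1\eta\sup_k\Bigl\{\E_{k,z}\log(1+|\eta\varepsilon|^2)
+\bigl|\E_{k,z}[\eta\varepsilon\one_{|\eta\varepsilon|\le1}]\bigr|\Bigr\},
\end{equation}
and we set
\[
\omega^*=\sup_z\frac{\omega(z)}{w(z)^p},\qquad
\kappa=\|\omega\|_{L^2(\mu)}+\eta^{a/4}\omega^*.
\]
Since $\log(1+t^2)\le\min(t,t^2)\le t^p$ for $t\ge0$ and the noise is centered,
\begin{equation}\label{eq:omegabound}
\omega(z)\le\frac2\eta\sup_k\E_{k,z}\min(|\eta\varepsilon|,|\eta\varepsilon|^2)
\le2A\eta^aw(z)^p,\qquad \kappa\le C\eta^a .
\end{equation}
We call the noise \emph{additive} if its law depends on neither $k$ nor $z$. It may still depend
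on $\eta$. In this case $\omega=\omega^*$ is a number and $\omega\le\kappa\le2\omega$.

\section{Main Results}

We first define the limiting variance for measurable observables. Write $\hat h=h-\mu(h)$ and
$W=H^{p/2}$, so that $W$ is comparable to $w^p$.

\begin{lemma}[Invariance and the Poisson equation]\label{lem:poisson}
Under Assumption~\ref{ass:H}, $\mu$ is invariant for \eqref{eq:sde}, and for Borel $|h|\le1$,
\begin{equation}\label{eq:erg}
|\mathcal P_th-\mu(h)|\le Ce^{-ct}W .
\end{equation}
The function $\phi_h=-\int_0^\infty\mathcal P_t\hat h\,dt$ lies in $W^{2,q}_{\rm loc}$ for all
$q<\infty$. It satisfies $\cA\phi_h=\hat h$ a.e., $\mu(\phi_h)=0$, and
\begin{equation}\label{eq:phi}
|\phi_h|\le C\ell,\qquad|\nabla\phi_h|\le Cw\ell,\qquad
\|\nabla^2\phi_h\|_{L^q(B(z,1))}\le C_qw(z)^3 .
\end{equation}
If $h$ has a finite H\"older seminorm $[h]_\alpha$, $0<\alpha<1$, then $\phi_h\in C^2$ and
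$|\nabla^2\phi_h|\le C_\alpha(1+[h]_\alpha)w^3$.
\end{lemma}

\begin{proof}
We have $\cA f=\rho^{-1}\operatorname{div}(\rho(\cD-\cQ)\nabla f)$. Hence
\begin{equation}\label{eq:ibp}
\mu(f_1\cA f_2)=-\mu\bigl(\ip{\nabla f_1}{(\cD-\cQ)\nabla f_2}\bigr)
\end{equation}
whenever the $W^{2,2}(B(z,1))$ norms of $f_1$ and $f_2$ grow at most polynomially. Taking
$f_1=1$ gives invariance, by Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK86}. By
\eqref{eq:basic}, $\cA W\le C-cW$ a.e., so the It\^o--Krylov formula gives
$\mathcal P_tW\le e^{-ct}W+C$. The diffusion is strong Feller, and its transition density at
time one is bounded below on compact sets \cite{MPZ21}. Harris' theorem \cite{HM11} yields
\eqref{eq:erg}. Therefore $\phi_h$ is continuous and
$|\phi_h|\le\int_0^\infty\min(2,Ce^{-ct}W)\,dt\le C\ell$.

On any ball, the equation $\cA f=\hat h$ with boundary values $\phi_h$ has a solution in
$W^{2,q}_{\rm loc}$ that is continuous up to the boundary \cite[Corollary~9.18]{GT01}. Both
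$f(x_t)-\int_0^t\hat h(x_s)ds$ and $\phi_h(x_t)-\int_0^t\hat h(x_s)ds$ are martingales up to the
exit time. Optional stopping shows that $f=\phi_h$.

Now rescale $B(z,2/w(z))$ to a ball of radius two. The rescaled drift is bounded and Lipschitz,
uniformly in $z$. The interior $W^{2,q}$ estimate \cite[Theorem~9.11]{GT01} and Sobolev
embedding give $|\nabla\phi_h(z)|\le Cw(z)\ell(z)$. They also bound the $L^q$ average of
$\nabla^2\phi_h$ over $B(z,1/w(z))$ by $C_qw(z)^2\ell(z)$. Covering $B(z,1)$ by such balls
proves \eqref{eq:phi}. The interior Schauder estimate \cite[Theorems~6.2 and~9.19]{GT01} on the
same balls proves the last claim.
\end{proof}

By \eqref{eq:ibp}, the limiting variance can be written in two ways:
\begin{equation}\label{eq:V}
V(h):=\mu(|\sigma\nabla\phi_h|^2)=-2\mu(\hat h\phi_h).
\end{equation}
It vanishes only when $h$ is a.e.\ constant. Otherwise we put
$Z(h)=\sqrt{T/V(h)}\,(\widehat\mu(h)-\mu(h))$.

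\subsection{Berry--Esseen bound and small-stepsize CLT}

\begin{theorem}[Gaussian approximation for SG-GNLMC]\label{thm:main}
Let Assumptions~\ref{ass:H} and~\ref{ass:noise} hold, and let $h$ be Borel with $|h|\le1$ and
$V(h)\ge v_0>0$. Put
\[
\delta=\frac1T+\eta+\kappa,\qquad
\cE=\sqrt T\,\delta=\frac1{\sqrt T}+\sqrt T(\eta+\kappa).
\]
The following hold for all $\eta\le\eta_0$ and $T\ge1$, with constants that may also depend on
$v_0$.
\begin{enumerate}[label=(\roman*)]
\item $\dK(Z(h))\le C\cE$.
\item If $\cE\le c$ and $0\le x\le c\sqrt T$, then
\[
\left|\log\frac{\PP(\pm Z(h)\ge x)}{1-\Phi(x)}\right|
\le C\left(\frac{x^3}{\sqrt T}+(1+x)\cE\right).
\]
\item $\dK(Z(h)-\E Z(h))\le C\sqrt\delta$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. In asymptotic statements, $N$ is a function of
$\eta$ and $\eta\to0$.

\begin{corollary}[Small-stepsize CLT]\label{cor:clt}
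Let Assumptions~\ref{ass:H} and~\ref{ass:noise} hold, and let $N\eta\to\infty$. Then
\begin{equation}\label{eq:clt}
\sqrt{N\eta}\,\bigl(\widehat\mu(h)-\mu(h)\bigr)\Rightarrow\mathcal N(0,V(h))
\end{equation}
for every bounded Borel $h$, under either of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $N\eta^{1+2a}\to0$;
\item $a=p-1<1$, the kernel $K_k^\eta$ depends on neither $k$ nor $\eta$, and
$N\eta^{2p-1}=O(1)$.
\end{enumerate}
In particular, for $N=\lfloor\eta^{-2}\rfloor$ and a fixed oracle, $p=3/2$ suffices. For the
same $N$, with $p=2$, $a=1$ and $V(h)>0$, we have $\dK(Z(h))=O(\sqrt\eta)$.
\end{corollary}

\begin{proof}
If $V(h)=0$, the claim holds because $z_k$ has a density for $k\ge1$. Otherwise we check that
$\cE\to0$. Under (i), this follows from \eqref{eq:omegabound}. Under (ii),
\[
\eta^{1-p}\omega(z)\le2\E_{k,z}\min(\eta^{1-p}|\varepsilon|,\eta^{2-p}|\varepsilon|^2),
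\]
and the integrand is at most $|\varepsilon|^p$ and tends to zero. Dominated convergence, applied
first in $\varepsilon$ and then in $z$, gives $\kappa=o(\eta^{p-1})$.
\end{proof}

\subsection{Necessity and optimality}

The converse results use $n+2$ explicit observables $h_j=\cA\psi_j$, where
\[
\psi_0=-\rho*\mathcal N(0,2\cD),\qquad
\psi_j=\partial_jw\quad(1\le j\le n),\qquad \psi_{n+1}=\log w .
\]
Since $|\nabla^l\psi_j|\le C_lw^{-l}$ for $l\ge1$, each $h_j$ is bounded and Lipschitz. By
\eqref{eq:ibp}, $\mu(h_j)=0$ and $\mu(\psi_jh_j)<0$, so $V(h_j)>0$. Under the hypotheses of
\cite{NWWZ26} on $H$, every $h_j$ lies in $C_b^2$.

\begin{theorem}[Converse and lower bounds]\label{thm:sharp}
Let Assumptions~\ref{ass:H} and~\ref{ass:noise} hold, and let $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Suppose the noise is additive, and either $T\eta^2\to0$ or $\omega/\eta\to\infty$. The
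following are equivalent: \textup{(a)} \eqref{eq:clt} holds for all bounded Borel $h$;
\textup{(b)} it holds for $h_0,\dots,h_{n+1}$; \textup{(c)} $\sqrt T\omega\to0$.
\item For every nonconstant bounded Lipschitz $h$ there are $x,y\in\R^n$ and $c_h>0$ such that
$\max_{z_0\in\{x,y\}}\dK(Z(h))\ge c_hT^{-1/2}$ for all small $\eta$.
\item If the noise is additive and $\omega/\eta\to\infty$, there are $x,y\in\R^n$ such that, for
all small $\eta$,
\[
c\min(1,\cE)\le\max_{0\le j\le n+1}\ \max_{z_0\in\{x,y\}}\dK(Z(h_j))\le C\min(1,\cE).
\]
\end{enumerate}
\end{theorem}

By Fatou's lemma, $\omega/\eta\to\infty$ for every fixed noise law with infinite variance.

\begin{corollary}[Exact tail threshold]\label{cor:tail}
Let Assumptions~\ref{ass:H} and~\ref{ass:noise} hold, with additive noise whose law does not
depend on $\eta$. Let $N=\lfloor\eta^{1-2\gamma}\rfloor$ with $1<\gamma<2$, so that
$N=\lfloor\eta^{-2}\rfloor$ corresponds to $\gamma=3/2$.
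\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:clt} holds for all bounded Borel $h$ if and only if
$t^\gamma\PP(|\varepsilon|>t)\to0$ as $t\to\infty$.
\item Suppose $t^\gamma\PP(|\varepsilon|>t)$ is bounded and
$t^\gamma\PP(\varepsilon/t\in\cdot)\to\Lambda$ vaguely on $\R^n\setminus\{0\}$. Then for every
bounded Borel $h$,
\[
\sqrt T\bigl(\widehat\mu(h)-\mu(h)\bigr)\Rightarrow
\mathcal N\left(-\int\mu\bigl(\phi_h(\cdot+e)-\phi_h-\ip{\nabla\phi_h}{e}\bigr)\Lambda(de),\
V(h)\right).
\]
\end{enumerate}
\end{corollary}

Both results are proved in Section~\ref{sec:proofsharp}.

\begin{remark}[Growing variance]
Take additive noise $\varepsilon=\eta^{-\beta/2}\varepsilon'$, where $0\le\beta<1$ and
$\varepsilon'$ has a fixed centered law with finite nonzero variance. Then $\omega$ is of exact
order $\eta^{1-\beta}$. At $N=\lfloor\eta^{-2}\rfloor$, \eqref{eq:clt} therefore holds for all
bounded $h$ if and only if $\beta<1/2$. By Theorem~\ref{thm:main}(iii), only the centering fails
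for $1/2\le\beta<1$. The fluctuation constant is still $V(h)$.
\end{remark}

\begin{remark}
The term $\sqrt T\eta$ in $\cE$ is needed even without noise. For $n=1$, $\cD=1$ and
$H=1+z^2/2$, the stationary law of the chain is $\mathcal N(0,2/(2-\eta))$, so $h=\cos$ has a
bias of exact order $\eta$. Note also that the Poisson solution for $h_{n+1}$ is $\log w$ up to
a constant. Thus the boundedness of $\phi_h$, which \cite{NWWZ26} imports from
\cite[Lemma~3.1]{LTX22}, can fail for $h\in C_b^2$. We do not use that lemma.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Both assumptions are in force throughout, and $|h|\le1$. Let $G_s$ be convolution with
$\mathcal N(0,2s\cD)$, and let $\tau_s(z)=z+sg(z)$. The exact-gradient kernel is
$\bP f=(G_\eta f)\circ\tau_\eta$. Let $P_k$ be the kernel of step $k$ of \eqref{eq:chain}, and
put $P_{i,j}=P_i\cdots P_{j-1}$. Define
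\[
X_k=\hat h(z_k),\qquad S=\eta\sum_{k<N}X_k,\qquad
\nu=\frac1N\sum_{k<N}\operatorname{Law}(z_k),\qquad
\Delta=\sup_{|f|\le1}|\nu(f)-\mu(f)| .
\]
Thus $Z(h)=S/\sqrt{TV(h)}$. We will bound the higher cumulants, the mean and the variance of
$S$, in that order.

Two elementary estimates are used repeatedly. First, for $s\le\eta_0$,
\begin{equation}\label{eq:shift}
|\mu(f\circ\tau_s)-\mu(f)|+|\mu(G_sf)-\mu(f)|\le Cs\|f\|_\infty .
\end{equation}
Indeed, $\tau_s$ is a bi-Lipschitz bijection, and \eqref{eq:basic} bounds the $L^1$ norms of
$(\rho\circ\tau_s)\det\nabla\tau_s-\rho$ and of $G_s\rho-\rho$ by $Cs$. Second, put
\[
\cM\psi(y)=|\nabla\psi(y)|+\sup_{e\ne0}
\frac{|\psi(y+e)-\psi(y)-\ip{\nabla\psi(y)}{e}\one_{|e|\le1}|}{\log(1+|e|^2)} .
\]
Then $\cM\psi\le C\|\psi\|_{C_b^2}$, and \eqref{eq:omega} gives
\begin{equation}\label{eq:noise}
|(P_k-\bP)f(z)|
=\bigl|\E_{k,z}G_\eta f(\tau_\eta z+\eta\varepsilon)-G_\eta f(\tau_\eta z)\bigr|
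\le\eta\,\omega(z)\,\cM(G_\eta f)(\tau_\eta z).
\end{equation}
From now on we fix the radius $R=\eta^{-a/28}$.

\begin{lemma}[Moment and tail bounds]\label{lem:moment}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $P_{i,j}W\le e^{-c\eta(j-i)}W+C_0$ for a constant $C_0$. In particular,
$\sup_k\E W(z_k)\le C$.
\item If $0\le M\le C\eta^{-a/4}$ and $\|M\|_{L^2(\mu)}\le C$, then
$\nu(\omega M)\le C\bigl(\kappa+\eta^{a/4}(\Delta+1/T)\bigr)$.
\item $\nu(w>R/2)\le C(\delta+\eta^{a/4}\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $l\ge1$ we have $|\nabla^2H^l|\le Cw^{2l-2}$. Taylor's formula and
\eqref{eq:basic} give, with constants depending on $l$,
\[
\bP H^l\le H^l+\eta lH^{l-1}\ip{\nabla H}{g}+C\eta H^{l-1}+C\eta^2H^l
\le H^l+\eta(C-cH^l).
\]
By Jensen's inequality, every smooth increasing concave $f$ then satisfies
\begin{equation}\label{eq:concave}
\bP[f(H^l)]-f(H^l)\le\eta f'(H^l)(C-cH^l).
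\end{equation}

(i) For $L\ge0$ let $F_L=(L^4+H^2)^{p/4}$. Then $|\nabla^2F_L|\le Cw^{p-2}$, uniformly in $L$.
Integration along segments gives $|\nabla F_L(x)-\nabla F_L(y)|\le C|x-y|^{p-1}$. Since
$\varepsilon$ is centered and independent of $\xi$, it follows that
$|(P_k-\bP)F_L(z)|\le C\E_{k,z}|\eta\varepsilon|^p$. Hence
\begin{equation}\label{eq:FL}
\eta^{-1}(P_k-I)F_L\le(L^4+H^2)^{p/4-1}(C-cH^2)+C\eta^aW .
\end{equation}
For $L=0$ this gives $P_kW\le(1-c\eta)W+C\eta$, which proves (i).

(ii) For $L\ge1$, average the expectation of \eqref{eq:FL} over $k<N$. Using (i) and
$L^p\le F_L\le L^p+W$, we obtain
\[
\nu(W\one_{w>L})\le C(L^{-2}+\eta^a+1/T).
\]
Take $L=\eta^{-a/4}$. On $\{w\le L\}$ we have $\omega M\le C\eta^{a/4}$ by
\eqref{eq:omegabound}. Therefore
\[
\nu(\omega M)\le\mu(\omega M)+C\eta^{a/4}\Delta+C\omega^*\eta^{-a/4}(\eta^{a/2}+1/T).
\]
The Cauchy--Schwarz inequality and $\omega^*\le2A\eta^a$ give (ii).

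(iii) Let $l=\lceil14/a\rceil$, so that $R^{-2l}\le\eta$, and put
\[
F=\log\bigl(1+(H/R^2)^l\bigr).
\]
As a function of $H$, its first two derivatives are bounded by $C/H$ and $C/H^2$. Thus
$\nabla F$ and $\nabla^2F$ are bounded and $|F(y+e)-F(y)|\le C\ell(e)$, uniformly in $R$. It
follows that $\cM(G_\eta F)\le C$. By \eqref{eq:concave},
$\bP F-F\le\eta(C\eta-c\one_{w>R/2})$. Since $0\le F\le CW$, averaging gives
\begin{equation}\label{eq:tail}
\nu(w>R/2)\le C\Bigl(\frac1T+\eta+\frac1T\Bigl|\sum_{k<N}\E(P_k-\bP)F(z_k)\Bigr|\Bigr).
\end{equation}
By \eqref{eq:noise}, the last term is at most $C\nu(\omega)$. Now apply (ii) with $M=1$.
\end{proof}

Next we transfer the ergodicity of the diffusion to the chain, by a perturbation argument in the
spirit of \cite{SS00}. For complex-valued $f$, let $\|f\|_W=\sup|f|/W$.

\begin{lemma}[Uniform loss of memory]\label{lem:mix}
For $i\le j$,
\begin{equation}\label{eq:mix}
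\|P_{i,j}f-\mu(P_{i,j}f)\|_W\le Ce^{-c\eta(j-i)}\|f\|_W .
\end{equation}
Moreover, for every $q>1$, every $j$ and every bounded $f$,
\begin{equation}\label{eq:cov}
\eta\sum_{i\le j}|\Cov(X_i,f(z_j))|\le C_q\bigl(\E|f(z_j)|^q\bigr)^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: short times.} Let $|f|\le1$ and $t=l\eta\le1$. For $s\le1$ we have
$|\nabla G_sf|\le Cs^{-1/2}$ and $\cM G_sf\le C/s$. So \eqref{eq:noise} and
\eqref{eq:omegabound} give
\[
|(P_k-G_\eta)G_{s-\eta}f|\le C\eta W(s^{-1/2}+\eta^a/s),\qquad\eta\le s\le1 .
\]
Insert this in the identity
$P_{i,i+l}-G_t=\sum_{j<l}P_{i,i+j}(P_{i+j}-G_\eta)G_{(l-1-j)\eta}$. By
Lemma~\ref{lem:moment}(i),
\[
\|P_{i,i+l}f-G_tf\|_W\le C\bigl(\sqrt t+\eta^a\log(1/\eta)\bigr).
\]

\textbf{Step 2: bounded times.} Start the chain from $z$ at step $i$, and drive \eqref{eq:sde}
from $z$ by the same Brownian increments. Let $j\eta\le t_0$. The von Bahr--Esseen inequality
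for martingales \cite{vBE65}, applied to each coordinate, gives
\[
\E\Bigl|\sum_{k=1}^j\eta\varepsilon_{i+k}\Bigr|^p
\le C\sum_{k=1}^j\E|\eta\varepsilon_{i+k}|^p\le Ct_0\eta^aW(z).
\]
Also, $\E|x_s-x_{s'}|\le C_{t_0}w(z)\sqrt\eta$ for $s,s'\le t_0$ with $|s-s'|\le\eta$. Since $g$
is Lipschitz, Gronwall's lemma yields
\begin{equation}\label{eq:strong}
\E|z_{i+j}-x_{j\eta}|\le C_{t_0}w(z)(\eta^{1/2}+\eta^{a/p}).
\end{equation}

\textbf{Step 3: contraction.} Let $[f]=\inf_{\lambda\in\mathbb C}\|f-\lambda\|_W$ and
$t_0=l_0\eta$. Use Step~1 on the last $l$ steps, and then apply \eqref{eq:strong} and
\eqref{eq:erg} to $G_tf$. For $|f|\le1$ this gives
\[
[P_{i,i+l_0+l}f]\le\theta:=C\bigl(\sqrt t+\eta^a\log(1/\eta)+e^{-ct_0}\bigr)
+C_{t_0}t^{-1/2}(\eta^{1/2}+\eta^{a/p}),
\]
where $C$ does not depend on $t$ or $t_0$. Suppose instead that $|f|\le W$. By
Lemma~\ref{lem:moment}(i), $P_{j,j+l_0}f$ is the sum of a function bounded by $C_0$ and a
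function bounded by $e^{-ct_0}W$. Hence $[P_{i,i+2l_0+l}f]\le C_0\theta+Ce^{-ct_0}$. This is at
most $1/2$ if $t$ is close to a small constant, $t_0$ is close to a large constant, and $\eta_0$
is then chosen small. Iteration proves \eqref{eq:mix}, because $[P_{i,j}f]\le C[f]$ and
$\|f-\mu(f)\|_W\le C[f]$.

For \eqref{eq:cov}, let $Y=\E[X_i-\E X_i\mid z_j]$. Then $|Y|\le2$, and \eqref{eq:mix} gives
$\E|Y|=\sup_{|f|\le1}\Cov(X_i,P_{i,j}f(z_i))\le Ce^{-c\eta(j-i)}$. Apply H\"older's inequality
to $\E[Yf(z_j)]$ and sum over $i$.
\end{proof}

\begin{lemma}[Cumulant bounds]\label{lem:cumulant}
There is a constant $s_0>0$ such that, for complex $|s|\le s_0$,
\begin{equation}\label{eq:factor}
\E[e^{sS}\mid z_0=z]=\lambda_1(s)\cdots\lambda_J(s)\,(1+v_s(z)).
\end{equation}
Here $J\le T$, all factors are holomorphic in $s$, $|\lambda_j-1|\le1/2$ and
$\|v_s\|_W\le C|s|$. Consequently the cumulants of $S$ satisfy
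$|\Gamma_l(S)|\le CT\,l!\,s_0^{-l}$ for all $l\ge1$.
\end{lemma}

\begin{proof}
Fix $t_1\ge1$ such that the factor in \eqref{eq:mix} is at most $1/4$ when $\eta(j-i)\ge t_1$.
Divide $\{0,\dots,N-1\}$ into an initial block with fewer than $\lceil t_1/\eta\rceil$ elements,
followed by $J$ full blocks of that length. For a block $\{i,\dots,j-1\}$ put
\[
L_sf(z)=\E\bigl[e^{s\eta(X_i+\dots+X_{j-1})}f(z_j)\bigm|z_i=z\bigr].
\]
The exponent is at most $C|s|$ in modulus, so $\|L_sf-P_{i,j}f\|_W\le C|s|\|f\|_W$ for
$|s|\le1$. Let $\|v\|_W\le1$ and $\lambda=\mu(L_s(1+v))$. For a full block, there is a constant
$C_1$ such that
\[
|\lambda-1|\le C(\|v\|_W+|s|),\qquad
\|L_s(1+v)-\lambda\|_W\le\tfrac14\|v\|_W+C_1|s| .
\]
Suppose $\|v\|_W\le4C_1|s|$ and $s_0$ is small. Then $|\lambda-1|\le1/2$, and
$L_s(1+v)=\lambda(1+v')$ with $\|v'\|_W\le4C_1|s|$. Starting from $v=0$ at step $N$, we repeat
this backwards through the full blocks and then apply the operator of the initial block. Each
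operation preserves holomorphy, so \eqref{eq:factor} follows.

After decreasing $s_0$, we also have $|\E v_s(z_0)|\le1/2$. Thus $\log\E e^{sS}$ is holomorphic
and bounded by $CT$ on the disc, and Cauchy's estimate bounds the cumulants.
\end{proof}

It remains to identify the mean and the variance. One Euler step applied to $\phi_h$ produces a
local average of $h$, which is not pointwise close to $h$. We remove this error with the
Euler--Maclaurin multiplier $t/(e^t-1)$. We also cut off on a logarithmic scale, so that large
derivatives of the Poisson solution never meet the heavy tails of the chain.

\begin{lemma}[Discrete corrector]\label{lem:corrector}
There is a Borel function $u$, depending on $h$ and $\eta$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|u|\le C\min(\ell,\log(1/\eta))$.
\item The remainder $r=\eta^{-1}(\bP-I)u-\hat h$ satisfies
\[
|r|\le C(\eta^{1/4}+\one_{w>R/2}),\qquad|\mu(r)|+\mu(r^2)\le C\eta .
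\]
\item The function $M=\cM(G_\eta u)\circ\tau_\eta$ satisfies $M\le C\eta^{-a/4}$ and
$\|M\|_{L^2(\mu)}\le C$.
\item $|V(h)+2\mu(\hat hu)|\le C\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} Let $\mathcal J$ be convolution with the kernel whose Fourier
transform at $y$ is $t/(e^t-1)$, where $t=\eta\ip{y}{\cD y}$. This kernel is the rescaling, to
length $\sqrt\eta$, of a fixed even Schwartz function of integral one. Put
$\tilde h=\mathcal Jh$. Comparing Fourier transforms of the kernels gives
\begin{equation}\label{eq:EM}
\frac1\eta\int_0^\eta G_s\tilde h\,ds=G_\eta h .
\end{equation}
We also have $|\tilde h|\le C$ and $|\nabla\tilde h|\le C\eta^{-1/2}$, hence
$[\tilde h]_{a/14}\le CR$. Since the kernel is even,
$|\mu(\tilde h-h)|\le\|\mathcal J\rho-\rho\|_{L^1}\le C\eta$.

Let $\chi=\chi_0(\log w/\log R)$, where $\chi_0$ is a smooth function with values in $[0,1]$,
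equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
\varphi=\chi\,\phi_{\tilde h},\qquad u=\varphi-\eta h .
\]
We have $|\nabla^l\chi|\le Cw^{-l}/\log R$ for $l=1,2$. On the support of $\chi$, $w\le R^2$ and
$\ell\le C\log R$. Lemma~\ref{lem:poisson} therefore gives (i), together with
\begin{equation}\label{eq:varphi}
|\nabla\varphi|\le Cw^2,\qquad\|\nabla^2\varphi\|_{L^q(B(z,1))}\le C_qw(z)^3,\qquad
\|\varphi\|_{C_b^2}\le CR^7=C\eta^{-a/4}.
\end{equation}
The same bounds show that $\phi_{\tilde h}\cA\chi$ and
$\ip{\nabla\chi}{\cD\nabla\phi_{\tilde h}}$ are bounded by a constant. Hence
\[
\cA\varphi=\tilde h-\mu(\tilde h)+\zeta,\qquad|\zeta|\le C\one_{w\ge R}.
\]

\textbf{Step 2: the remainder.} Let $\beta_s=\sigma B_s$ and $Y_s=\tau_s(z)+\beta_s$. It\^o's
formula for $\varphi(Y_s)$, combined with \eqref{eq:EM}, gives
\[
r=\mu(h-\tilde h)+\frac1\eta\int_0^\eta(r_{1,s}+r_{2,s}+r_{3,s})\,ds,
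\]
where
\[
r_{1,s}=(G_s\tilde h)\circ\tau_s-(G_s\tilde h)\circ\tau_\eta,\qquad
r_{2,s}(z)=\E\zeta(Y_s),\qquad
r_{3,s}(z)=\E\ip{g(z)-g(Y_s)}{\nabla\varphi(Y_s)} .
\]
First, $|r_{1,s}|\le C\min(1,\sqrt\eta\,w)$, and $|\mu(r_{1,s})|\le C\eta$ by \eqref{eq:shift}.
Second, Chebyshev's inequality gives $|r_{2,s}|\le C(\eta+\one_{w>R/2})$, and
$\mu(w>R/2)\le C\eta$. Third, $|Y_s-z|\le C\eta w(z)+|\beta_s|$, so
$|r_{3,s}|\le C\sqrt\eta\,w^3$. We also have $|Y_s-z|\le C(\eta w(Y_s)+|\beta_s|)$, and
$\nabla\varphi(Y_s)=0$ unless $w(Y_s)\le R^2$. Hence
$|r_{3,s}|\le C\sqrt\eta R^6\le C\eta^{1/4}$ everywhere.

To finish (ii), we show that $|\mu(r_{3,s})|\le C\eta$. Since
$\sqrt\eta\|\nabla^2\varphi\|_\infty\le C$, replacing $Y_s$ by $z+\beta_s$ changes $r_{3,s}$ by
at most $C\eta w^3$. After this replacement, symmetrize the integral under the
measure-preserving map $(z,\beta_s)\mapsto(z+\beta_s,-\beta_s)$. It becomes
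\[
\frac12\,\E\int\ip{g(z)-g(z+\beta_s)}
{\rho(z)\nabla\varphi(z+\beta_s)-\rho(z+\beta_s)\nabla\varphi(z)}dz .
\]
The first factor is at most $C|\beta_s|$. The second has $L^1(dz)$ norm at most
\[
|\beta_s|\int_0^1\!\!\int\bigl(\rho(z)|\nabla^2\varphi(z+t\beta_s)|
+|\nabla\rho(z+t\beta_s)||\nabla\varphi(z)|\bigr)dz\,dt\le C|\beta_s|w(\beta_s)^3,
\]
by \eqref{eq:basic} and \eqref{eq:varphi}. The expectation is therefore $O(\eta)$.

\textbf{Step 3: the noise weight.} Let $\psi=G_\eta u$. Since $\|\eta G_\eta h\|_{C_b^2}\le C$,
the bounds \eqref{eq:varphi} hold for $\psi$ as well, and $|\psi|\le C\ell$. This gives
$M\le C\eta^{-a/4}$. For the $L^2$ bound we use a maximal function estimate of
Calder\'on--Zygmund type \cite{CZ61}. Put
\[
\mathfrak m(y)=\sup_{0<t\le1}
\Bigl(\frac1{|B(y,t)|}\int_{B(y,t)}|\nabla^2\psi|^{2n}\Bigr)^{1/(2n)}.
\]
For $|e|\le1$, Morrey's inequality gives
$|\nabla\psi(y+e)-\nabla\psi(y)|\le C|e|\mathfrak m(y)$. For $|e|>1$, we have
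$|\psi(y+e)-\psi(y)|\le C\ell(y)\log(1+|e|^2)$. Thus $\cM\psi\le C(w^2+\mathfrak m)$. By the
Hardy--Littlewood maximal inequality,
\[
\|\mathfrak m\|_{L^{4n}(B(z,1))}\le C\|\nabla^2\psi\|_{L^{4n}(B(z,2))}\le Cw(z)^3.
\]
The image of $\mu$ under $\tau_\eta$ has density at most $Ce^{-cw^2}$, so (iii) follows.

\textbf{Step 4: the variance constant.} We have
$|\mu(\hat hu)-\mu(\hat h\phi_{\tilde h})|\le C\eta$. Let $\phi^*$ be the Poisson solution for
$h$ with $\cQ$ replaced by $-\cQ$. By \eqref{eq:ibp}, $\mu(\hat h\phi_f)=\mu(\phi^*f)$ for every
bounded $f$. Hence
\[
|\mu(\hat h\phi_{\tilde h})-\mu(\hat h\phi_h)|
\le\|\mathcal J(\rho\phi^*)-\rho\phi^*\|_{L^1}
\le C\sqrt\eta\,\|\nabla(\rho\phi^*)\|_{L^1}\le C\sqrt\eta .
\]
Together with \eqref{eq:V}, this proves (iv).
\end{proof}

\begin{lemma}[Mean and variance]\label{lem:meanvar}
We have $\Delta\le C\delta$, $|\E S|\le CT\delta$ and $|T^{-1}\Var S-V(h)|\le C\sqrt\delta$.
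\end{lemma}

\begin{proof}
Put $U_k=u(z_k)$, $\Theta_k'=\eta^{-1}(P_k-\bP)u(z_k)$ and $\Theta_k=r(z_k)+\Theta_k'$. Then
$\E U_k^2\le C$ and
\begin{equation}\label{eq:doob}
\E[U_{k+1}-U_k\mid z_0,\dots,z_k]=\eta(X_k+\Theta_k).
\end{equation}
By \eqref{eq:noise}, Lemma~\ref{lem:corrector}(iii) and Lemma~\ref{lem:moment}(ii),
\begin{equation}\label{eq:Theta1}
\vartheta:=\frac1N\sum_{k<N}\E|\Theta'_k|\le\nu(\omega M)
\le C\bigl(\kappa+\eta^{a/4}(\Delta+1/T)\bigr).
\end{equation}

\textbf{Step 1: the mean.} Averaging \eqref{eq:doob} and using Lemma~\ref{lem:corrector}(ii), we
get
\begin{equation}\label{eq:mean}
\Bigl|\nu(\hat h)+\frac1N\sum_{k<N}\E\Theta_k'\Bigr|
\le\frac CT+|\nu(r)|\le C\Bigl(\frac1T+\eta+\eta^{1/4}\Delta+\nu(w>R/2)\Bigr).
\end{equation}
With \eqref{eq:Theta1} and Lemma~\ref{lem:moment}(iii), this gives
$|\nu(\hat h)|\le C\delta+C\eta^{a/4}\Delta$. The constants are uniform over $|h|\le1$. Taking
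the supremum over $h$ and absorbing the last term yields $\Delta\le C\delta$. The bound on
$\E S=T\nu(\hat h)$ follows.

\textbf{Step 2: a higher moment of the remainder.} We claim that for some $q\in(1,2]$ depending
only on $a$,
\begin{equation}\label{eq:Thetaq}
\frac1N\sum_{k<N}(\E|\Theta_k|^q)^{1/q}\le C\sqrt\delta .
\end{equation}
The contribution of $r$ is at most $\nu(r^2)^{1/2}\le(C\eta+C\Delta)^{1/2}$. For the other part,
$|\Theta'_k|\le2\|u\|_\infty/\eta\le C\eta^{-2}$, while \eqref{eq:Theta1} gives
$\vartheta\le C\min(\delta,\eta^{a/4})$. By Jensen's inequality, its contribution is at most
\[
C\eta^{-2(1-1/q)}\vartheta^{1/q}\le C\sqrt\delta\,\eta^{\frac a4(\frac1q-\frac12)-2(1-\frac1q)} .
\]
The last exponent is positive when $q$ is close to $1$. This proves \eqref{eq:Thetaq}.

\textbf{Step 3: the variance.} By \eqref{eq:doob},
$\eta\sum_{j=i}^{N-1}\Cov(X_i,X_j+\Theta_j)=\Cov(X_i,U_N-U_i)$. Summing over $i$ and writing
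$c_i=\E U_i$, we obtain
\[
\frac{\Var S}{2T}=-\nu(\hat hu)+\frac1N\sum_{i<N}c_i\E X_i
+\frac\eta T\sum_{i<N}\Cov(X_i,U_N)
-\frac\eta N\sum_{i\le j<N}\Cov(X_i,\Theta_j)+O(\eta).
\]
By \eqref{eq:cov} and \eqref{eq:Thetaq}, the two covariance terms are $O(1/T)$ and
$O(\sqrt\delta)$. By the Cauchy--Schwarz inequality,
\[
|\nu(\hat hu)-\mu(\hat hu)|\le2\sqrt\Delta\,\bigl(\nu(u^2)+\mu(u^2)\bigr)^{1/2}\le C\sqrt\delta .
\]
Finally, $c_{i+1}-c_i=\eta\E(X_i+\Theta_i)$ and $|c_i|\le C$. The remaining sum therefore
telescopes:
\[
\frac1N\sum_{i<N}c_i\E X_i=\frac{c_N^2-c_0^2}{2T}
-\frac1{2N}\sum_{i<N}\bigl[(c_i+c_{i+1})\E\Theta_i+(c_{i+1}-c_i)\E X_i\bigr]=O(\sqrt\delta).
\]
Lemma~\ref{lem:corrector}(iv) completes the proof.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

We use the following result of Rudzkis, Saulis and Statulevi\v cius; see
\cite[Theorems~2.3 and~2.4]{DJS22}. Let $X$ have mean zero, variance one and cumulants
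$|\Gamma_l(X)|\le l!/D^{l-2}$ for all $l\ge3$. Then, with absolute constants, $\dK(X)\le C/D$.
If moreover $D\ge C$ and $0\le x\le cD$, then
\begin{equation}\label{eq:RSS}
\left|\log\frac{\PP(X\ge x)}{1-\Phi(x)}\right|\le C\,\frac{1+x^3}D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $T^{-1/2}\le\sqrt\delta\le\cE$. We may assume that $\delta$ is small, since otherwise
(i) and (iii) are trivial and (ii) is vacuous. Write $Z(h)=\varsigma X+\E Z(h)$, where
$X=(S-\E S)/\sqrt{\Var S}$. By Lemma~\ref{lem:meanvar},
\[
|\varsigma-1|\le C\sqrt\delta,\qquad|\E Z(h)|\le C\cE,\qquad\Var S\ge v_0T/2 .
\]
Lemma~\ref{lem:cumulant} then shows that $X$ satisfies the cumulant condition with $D=c\sqrt T$.
Hence
\begin{equation}\label{eq:BEX}
\dK(X)\le CT^{-1/2},
\end{equation}
and (i) and (iii) follow by changing location and scale.

For (ii), put $x'=(x-\E Z(h))/\varsigma$. Then $-1\le x'\le2x+1$ and
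$|x'-x|\le C(x\sqrt\delta+\cE)$. Apply \eqref{eq:RSS} at $x'$, or \eqref{eq:BEX} if $x'<0$.
Replacing $\log(1-\Phi(x'))$ by $\log(1-\Phi(x))$ costs at most $C(1+x)|x'-x|$. Since
$x^2\sqrt\delta\le x^3T^{-1/2}+x\cE$, we obtain (ii) for $Z(h)$. For $-Z(h)$, replace $h$ by
$-h$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:tail}}\label{sec:proofsharp}

We first show that the observables $h_j$ detect every part of $\omega$.

\begin{lemma}\label{lem:lower}
For additive noise, $\max_j|\E\widehat\mu(h_j)|\ge c\,\omega-C(\eta+1/T)$.
\end{lemma}

\begin{proof}
Write $e=\eta\varepsilon$ and $\mathcal K\psi(z)=\eta^{-1}\E[\psi(z+e)-\psi(z)]$, so that
$P_k-\bP=\eta\bP\mathcal K$. The bounds $|\nabla^l\psi_j|\le C_lw^{-l}$ and Taylor's formula give
$|\eta^{-1}(\bP-I)\psi_j-h_j|\le C\eta$. Also $\cM\psi_j\le C$, so
$|\mathcal K\psi_j|\le C\omega$. Averaging the increments of $\E\psi_j(z_k)$ yields
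$\nu(h_j)+\nu(\bP\mathcal K\psi_j)=O(\eta+1/T)$. Put $b_j=\mu(\mathcal K\psi_j)$. By
\eqref{eq:shift} and $\Delta\le C\delta$,
\[
|\nu(h_j)+b_j|\le C(\eta+1/T+\omega^2).
\]
Since $\omega\le2A\eta^a$, it is enough to prove that $\omega\le C\max_j|b_j|$.

Let $\omega_0=\eta^{-1}\E\min(1,|e|^2)$ and $d=\eta^{-1}\E[e\one_{|e|\le1}]$. By Plancherel's
identity,
\[
\mu(\psi_0(\cdot+e)-\psi_0)
=(2\pi)^{-n}\int|\widehat\rho(y)|^2\exp(-\ip{y}{\cD y})\,(1-\cos\ip{e}{y})\,dy
\ge c\min(1,|e|^2),
\]
because $|\widehat\rho|\ge1/2$ near the origin. Thus $\omega_0\le Cb_0$. Next,
$\psi_1,\dots,\psi_n\in C_b^2$, so
\[
(b_1,\dots,b_n)^\top=\mu(\nabla^2w)\,d+O(\omega_0).
\]
The matrix $\mu(\nabla^2w)$ is positive definite, hence $|d|\le C\max_{j\le n}|b_j|$. For
$\psi_{n+1}$, use Taylor's formula when $|e|\le1$ and the inequality
$w(e)\le\sqrt2\,w(z)w(z+e)$ when $|e|>1$. This gives
\[
b_{n+1}\ge\frac1{2\eta}\E\log(1+|e|^2)-C(\omega_0+|d|).
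\]
These three estimates bound both terms of \eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Under either side condition, (c) implies $\cE\to0$ and hence (a). Clearly (a) implies (b).
Assume (b). By Theorem~\ref{thm:main}(iii), $Z(h_j)-\E Z(h_j)$ also converges to
$\mathcal N(0,1)$, so $\E Z(h_j)\to0$. Lemma~\ref{lem:lower} gives
$\sqrt T(c\omega-C\eta)\le o(1)$, and (c) follows under either side condition.

(ii) Choose $x,y$ with $\phi_h(x)\ne\phi_h(y)$, and enlarge $A$ so that both are admissible
starting points. We indicate the starting point by a subscript. By \eqref{eq:strong},
\eqref{eq:mix} and dominated convergence,
\[
\E_xS-\E_yS\to\int_0^\infty(\mathcal P_th(x)-\mathcal P_th(y))\,dt=\phi_h(y)-\phi_h(x)=:D_0\ne0 .
\]
For $z\in\{x,y\}$, let $F_z$ and $f_z$ be the distribution function and the characteristic
function of $(S-\E_yS)/\sqrt T$ under $\PP_z$. By \eqref{eq:factor},
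\[
\frac{\E_xe^{sS}}{\E_ye^{sS}}=\frac{1+v_s(x)}{1+v_s(y)}=1+s(\E_xS-\E_yS)+O(|s|^2),
\]
because this ratio is holomorphic and bounded on a fixed disc. Also,
$f_y(t)\to e^{-V(h)t^2/2}$ locally uniformly, by Theorem~\ref{thm:main}(iii). Therefore
\[
\sqrt T\int_{-1}^1(1-|t|)\frac{f_x(t)-f_y(t)}{it}\,dt
\to D_0\int_{-1}^1(1-|t|)e^{-V(h)t^2/2}dt\ne0 .
\]
The fraction is the Fourier transform of $F_y-F_x$. The transform of $(1-|t|)_+$ is nonnegative
and has integral $2\pi$. So the left side is at most $2\pi\sqrt T\|F_x-F_y\|_\infty$ in modulus.
Finally, $\|F_x-F_y\|_\infty$ is at most the sum of the two Kolmogorov distances in (ii).

(iii) The upper bound is Theorem~\ref{thm:main}(i). By \eqref{eq:BEX},
\[
|\PP(Z(h_j)\le0)-1/2|\ge c\min(1,|\E Z(h_j)|)-CT^{-1/2}.
\]
By Lemma~\ref{lem:lower}, the maximum in (iii) is therefore at least
$c\min(1,\sqrt T\omega)-CT^{-1/2}$. By (ii), applied to $h_0$, it is also at least $cT^{-1/2}$.
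A suitable convex combination of these two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Here $\sqrt T\sim\eta^{1-\gamma}$ and $T\eta^2\to0$. Put
$\beta(t)=t^\gamma\PP(|\varepsilon|>t)$. By \eqref{eq:omega} and \eqref{eq:omegabound},
\begin{equation}\label{eq:karamata}
(\log2)\,\beta(1/\eta)\le\eta^{1-\gamma}\omega
\le4\int_0^\infty\min(1,s)s^{-\gamma}\beta(s/\eta)\,ds .
\end{equation}
The function $\min(1,s)s^{-\gamma}$ is integrable. So (i) follows from dominated convergence and
Theorem~\ref{thm:sharp}(i).

For (ii), \eqref{eq:karamata} gives $\Delta\le C\delta=O(T^{-1/2})$. By
Theorem~\ref{thm:main}(iii), it suffices to find the limit of $\sqrt T\nu(\hat h)$ for
$|h|\le1$. Let $f$ be either the corrector $u$ or the function $F$ in \eqref{eq:tail}, and put
$\psi=G_\eta f$. By \eqref{eq:noise}, $\eta^{-1}|(P_k-\bP)f|\le C\eta^{3a/4}$. Replacing $\nu$ by
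$\mu$ and using $\E\varepsilon=0$, we get
\begin{equation}\label{eq:crit}
\frac{\sqrt T}\eta\,\nu\bigl((P_k-\bP)f\bigr)=\frac{\sqrt T}\eta\,\E\Psi_\eta(\eta\varepsilon)+o(1),
\end{equation}
where
\[
\Psi_\eta(e)=\int\bigl[\psi(\tau_\eta z+e)-\psi(\tau_\eta z)
-\ip{\nabla\psi(\tau_\eta z)}{e}\bigr]\mu(dz).
\]
Since $\mu(\cM\psi\circ\tau_\eta)\le C$, we have $|\Psi_\eta(e)|\le C\min(|e|,|e|^2)$. Values of
$|\eta\varepsilon|$ outside $[\theta,1/\theta]$ thus contribute
$O(\theta^{2-\gamma}+\theta^{\gamma-1})$ to \eqref{eq:crit}, uniformly in $\eta$. Consequently,
if $\Psi_\eta\to\Psi$ locally uniformly, then \eqref{eq:crit} converges to $\int\Psi\,d\Lambda$.

For $f=F$, we have $\psi\to0$ in $C^1_{\rm loc}$ with bounded gradients, so $\Psi=0$. By
\eqref{eq:tail}, $\sqrt T\nu(w>R/2)\to0$. The right side of \eqref{eq:mean} is therefore
$o(T^{-1/2})$.

For $f=u$, note that $\tilde h\to h$ a.e.\ and boundedly. The diffusion has transition
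densities, so \eqref{eq:erg} gives $\phi_{\tilde h}\to\phi_h$ pointwise. The first two bounds in
\eqref{eq:varphi} then give $\psi\to\phi_h$ in $C^1_{\rm loc}$, with polynomial domination.
Hence $\Psi(e)=\mu(\phi_h(\cdot+e)-\phi_h-\ip{\nabla\phi_h}{e})$, and \eqref{eq:mean} yields
$\sqrt T\nu(\hat h)\to-\int\Psi\,d\Lambda$.
\end{proof}

\section{Examples}\label{sec:examples}

Let $U:\R^d\to\R$ satisfy Assumption~\ref{ass:H}, and let the oracle satisfy
Assumption~\ref{ass:noise}. We revisit the three samplers considered in \cite{NWWZ26}.

\subsection{Non-reversible Langevin dynamics}

Take $H=U$, $\cD=I$ and $\cQ=\lambda J$ with $J^\top=-J$. Our results hold for every
$\lambda\in\R$. The one-sided dissipativity assumed in \cite{NWWZ26} can fail here even for
$U(\theta)=\frac12\theta^\top K\theta$. It requires $K+\frac\lambda2(JK-KJ)$ to be positive
definite. The commutator is symmetric and traceless, so this is false for large $|\lambda|$
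unless $J$ and $K$ commute.

\subsection{Hessian-free high-resolution and gradient-adjusted dynamics}

The Hamiltonian $H(\theta,v)=U(\theta)+\frac12|v|^2$ inherits Assumption~\ref{ass:H}. Take
\[
\cD+\cQ=\begin{pmatrix}\alpha\mathsf C&-\mathsf C\\ I&\gamma I\end{pmatrix},
\]
with $\alpha,\gamma>0$ and $\mathsf C$ symmetric positive definite. This is gradient-adjusted
underdamped Langevin dynamics \cite{ZOL25}, and our results apply whenever $\cD$ is positive
definite. The case $\mathsf C=I$ is Hessian-free high-resolution dynamics \cite{LZT22}. It is
covered for all $\alpha,\gamma>0$, without the lower bound on $\alpha\gamma$ used in
\cite[Remark~2.8]{NWWZ26}.

\subsection{Variance reduction}

The classical comparison with the reversible sampler \cite{DLP16,RS16} carries over to our
setting. We record a short proof, which does not use the operator hypotheses of
\cite[Theorem~3.5]{NWWZ26}.

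\begin{proposition}
Let Assumption~\ref{ass:H} hold and let $h$ be bounded and Borel. Let $\phi^0$ and $V_0(h)$ be
the Poisson solution and the variance for $\cQ=0$. Then
\[
V_0(h)-V(h)=\mu\bigl(|\sigma\nabla(\phi_h-\phi^0)|^2\bigr),
\]
and this is zero if and only if $\ip{\cQ\nabla H}{\nabla\phi^0}=0$ a.e.
\end{proposition}

\begin{proof}
By \eqref{eq:ibp} with $\cQ=0$,
$\mu(\ip{\sigma\nabla\phi_h}{\sigma\nabla\phi^0})=-2\mu(\phi_h\hat h)=V(h)$. Expanding the
square gives the identity. By \eqref{eq:ibp} again, $\phi_h-\phi^0$ is constant if and only if
$\cA(\phi_h-\phi^0)=\ip{\cQ\nabla H}{\nabla\phi^0}$ vanishes a.e.
\end{proof}

\section{Conclusion}

We proved a Berry--Esseen bound and Cram\'er-type moderate deviations for SG-GNLMC with bounded
measurable observables, and we showed that each term of the Berry--Esseen bound is needed. At
the horizon $\eta^{-2}$, the CLT for additive noise breaks down at tail index $3/2$, or when the
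noise variance reaches order $\eta^{-1/2}$. Beyond these thresholds, and within
Assumption~\ref{ass:noise}, the fluctuations about the mean remain Gaussian with variance
$V(h)$, so the variance reduction from non-reversibility persists.

Our converse is proved for additive noise only, and we have not tracked the dependence of the
constants on the dimension or on $\cQ$. Degenerate $\cD$, unbounded observables and noise
variance of exact order $\eta^{-1}$ are not covered.

\end{document}
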